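\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\normal}{\mathcal N}
\newcommand{\Loss}{\mathcal L_\epsilon}
\newcommand{\Risk}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Let us Cross Bridges One Step at a Time:\\
A Short Error Analysis of Diffusion Bridge Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wu, Ye and Liu (2022) showed that a diffusion model fitted to $n$ Brownian
bridges and sampled with step size $\epsilon$ has asymptotic KL error
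$O((\log(1/\epsilon)+1)/n+\epsilon)$. We give a short proof that uses no
stochastic calculus. By comparing each Euler step directly with one step of the
bridge, we obtain 1) the discretization term from a telescoping sum, and 2) the
statistical term from a comparison of the gradient covariance of the loss with
its Hessian. The proof needs neither time regularity of the drift nor a
condition on the derivatives of the data density, and its constant does not
depend on the conditioning of the Hessian.
\end{abstract}

\section{Introduction}

A diffusion generative model can be trained by joining noise to each data point
with a Brownian bridge and regressing on the drift of that bridge
\citep{peluchetti,liu}. The main theorem of \citet{liu}, the last proposition of
their Section~4, bounds the error of the whole procedure. In the regime of
classical asymptotic statistics, the data law $\Pi^*$ and the output law of the
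fitted Euler sampler satisfy
\begin{equation}\label{eq:target}
\E\sqrt{\KL(\Pi^*\,\|\,\PP_T^{\hat\theta_n,\epsilon})}
=O\Big(\sqrt{\frac{\log(1/\epsilon)+1}{n}}+\sqrt\epsilon\Big).
\end{equation}

Both the loss and the sampler involve only finitely many times, yet the original
proof works in continuous time. It replaces the non-Markov mixture of bridges by
a Markov diffusion with the same marginals, applies Girsanov's theorem, and
controls that diffusion by It\^o's formula and Gr\"onwall's inequality. It then
bounds the regression noise by two Stein identities for the data density, with
a separate argument for small times.

We prove \eqref{eq:target} without these steps. Apart from basic properties of
the KL divergence, the only tool we import is the Gaussian log-Sobolev
inequality. There are two parts.

1) The KL error added by an Euler step is at most half the step size times the
sum of the regression error and the increment of a bounded function of time.
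The increments telescope, and no auxiliary diffusion has to be constructed.

2) The gradient covariance $V$ and the Hessian $H$ of the loss satisfy
$V\preceq C(1+\log K)H$, where $K$ is the number of steps. This bounds the
asymptotic excess risk $\tr(H^{-1}V)/(2n)$ without estimating either matrix
separately.

All proofs are in the Appendix, and none uses a result of \citet{liu}.

\section{Learning Diffusion Models from Bridges}

\paragraph{Imputed Trajectories}
Fix $T>0$, $v_0>0$, and a law $\Pi^*$ on $\RR^d$ with finite covariance. Let
$X\sim\Pi^*$, $Z_0\sim\normal(0,v_0I)$, and a standard Brownian bridge $B$ from
$0$ to $0$ on $[0,T]$ be independent. The bridge from $Z_0$ to $X$ is
\[
Z_t=\frac tT X+N_t,\qquad N_t=\frac{T-t}{T}Z_0+B_t .
\]
The process $N$ is centered Gaussian and independent of $X$, with
\begin{equation}\label{eq:cov}
\cov(N_t,N_u)=(T-u)\,b_t\,I\quad(t\le u),\qquad
b_t:=\frac tT+\frac{v_0(T-t)}{T^2}>0 .
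\end{equation}
For $t<T$, let $q_t$ be the density of $Z_t$, and define the bridge drift and its
regression on $Z_t$ by
\[
Y_t=\frac{X-Z_t}{T-t},\qquad s^*(z,t)=\E[Y_t\mid Z_t=z],\qquad S_t=s^*(Z_t,t).
\]
We use the version of $s^*$ given by Bayes' rule, which is smooth in $z$.

\paragraph{Loss Function}
A model consists of initial densities $p_0^\theta$ and drifts $s^\theta$, indexed
by $\theta\in\Theta\subseteq\RR^{d_\theta}$. As in \citet{liu}, we assume
throughout that some $\theta^*$ has $p_0^{\theta^*}=q_0$ and $s^{\theta^*}=s^*$.
Put $\epsilon=T/K$ and $t_k=k\epsilon$. The estimator $\hat\theta_n$ minimizes
the average, over $n$ independent copies of $Z$, of
\[
\ell(\theta;Z)=-\log p_0^\theta(Z_0)
+\frac1{2K}\sum_{k=0}^{K-1}|s^\theta(Z_{t_k},t_k)-Y_{t_k}|^2 .
\]
Let $\Loss(\theta)=\E\,\ell(\theta;Z)$. Since $S_t=\E[Y_t\mid Z_t]$, the excess
risk is
\begin{equation}\label{eq:risk}
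\Risk(\theta):=\Loss(\theta)-\Loss(\theta^*)
=\KL(q_0\,\|\,p_0^\theta)
+\frac1{2K}\sum_{k=0}^{K-1}\E|s^\theta(Z_{t_k},t_k)-S_{t_k}|^2 .
\end{equation}

\paragraph{Sampling}
The Euler sampler draws $\hat Z_0\sim p_0^\theta$ and iterates
$\hat Z_{t_{k+1}}=\hat Z_{t_k}+\epsilon s^\theta(\hat Z_{t_k},t_k)+\sqrt\epsilon\,\xi_k$
with independent $\xi_k\sim\normal(0,I)$. The law of $\hat Z_T$ is denoted by
$\PP_T^{\theta,\epsilon}$.

\section{Let us Take One Step}

The process $Z$ is not Markov in general. Nevertheless, the conditional law of
$Z_u$ given $Z_t$ carries $q_t$ to $q_u$, which is all that a comparison of
marginals requires.

\begin{quote}
\emph{To analyze the sampler, it is enough to look at the bridge at two times.}
\end{quote}

The failure of the Markov property is easy to measure at two times $t<u$. We will
see that, once $Z_u$ is known, revealing $Z_t$ amounts to observing $X$ in
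Gaussian noise at signal-to-noise ratio $\Gamma_u-\Gamma_t$, where
\[
\Gamma_t:=\frac{v_0\,t}{T^3\,b_t}\in[0,v_0/T^2].
\]
This leads to the potential
\[
\Phi(t):=\E|S_t|^2+2M\,\Gamma_t,\qquad
M:=\sup_{t<T}\frac{\E|X-Z_t|^4}{(T-t)^2}.
\]
Because $X-Z_t=\frac{T-t}{T}X-N_t$, \eqref{eq:cov} shows that $M<\infty$ whenever
$\E|X|^4<\infty$.

\begin{pro}\label{pro:step}
Assume $\E|X|^4<\infty$. Then $\Phi$ is nondecreasing on $[0,T)$. Moreover, let
$0\le t<u<T$ and $h=u-t$, let $s\colon\RR^d\to\RR^d$ be measurable, and let $\mu'$
be the law of $z+hs(z)+\sqrt h\,\xi$, where $z\sim\mu$ and $\xi\sim\normal(0,I)$
are independent. Then
\[
\KL(q_u\,\|\,\mu')\le\KL(q_t\,\|\,\mu)
+\frac h2\Big(\E|s(Z_t)-S_t|^2+\Phi(u)-\Phi(t)\Big).
\]
\end{pro}

\section{Error Analysis}

Linear growth of $s^*$ forces $X$ to have a fourth moment and makes $\Phi$
bounded. Summing Proposition~\ref{pro:step} over the grid then gives the
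discretization error.

\begin{pro}\label{pro:disc}
Assume $|s^*(z,t)|\le\Lambda(1+|z|)$ for all $z$ and all $t<T$. Then
$C_1:=\frac12\sup_{t<T}\Phi(t)$ is finite, and for every $\theta$ and every
$K\ge1$,
\[
\KL(\Pi^*\,\|\,\PP_T^{\theta,\epsilon})\le\max(1,T)\,\Risk(\theta)+C_1\epsilon .
\]
\end{pro}

For the full result we use the following conditions.
\begin{itemize}
\item[(A1)] For all $t<T$, the map $s^*(\cdot,t)$ is $\Lambda$-Lipschitz and
$|s^*(z,t)|\le\Lambda(1+|z|)$.
\item[(A2)] The point $\theta^*$ is interior to $\Theta$, and $\log p_0^\theta(z)$
and $s^\theta(z,t)$ are differentiable in $\theta$ there. The loss $\Loss$ is
$C^2$ near $\theta^*$, with $H:=\nabla^2\Loss(\theta^*)\succ0$. With
$V:=\E[\nabla_\theta\ell(\theta^*;Z)\nabla_\theta\ell(\theta^*;Z)^\top]$,
\[
\sqrt n(\hat\theta_n-\theta^*)\ \xrightarrow{\ d\ }\ \normal(0,H^{-1}VH^{-1}).
\]
\item[(A3)] $\limsup_{n\to\infty}n\,\E\,\Risk(\hat\theta_n)<\infty$.
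\end{itemize}

\begin{pro}[Main theorem]\label{pro:main}
Assume (A1). There is a constant $C$, depending only on $\Pi^*,T,v_0,\Lambda$,
such that for every $K\ge1$ for which (A2) holds and every $\delta\in(0,1)$,
\begin{equation}\label{eq:prob}
\limsup_{n\to\infty}\ \Pr\Big(\KL(\Pi^*\,\|\,\PP_T^{\hat\theta_n,\epsilon})
>C\,\frac{d_\theta(1+\log K)}{\delta n}+C\epsilon\Big)\le\delta .
\end{equation}
If (A3) also holds, then for all sufficiently large $n$,
\begin{equation}\label{eq:mean}
\E\sqrt{\KL(\Pi^*\,\|\,\PP_T^{\hat\theta_n,\epsilon})}
\le C\Big(\sqrt{\frac{d_\theta(1+\log K)}{n}}+\sqrt\epsilon\Big).
\end{equation}
\end{pro}

Since $K=T/\epsilon$, the bound \eqref{eq:mean} is \eqref{eq:target}.

\paragraph{Comparison of Assumptions}
Condition (A1) follows from the growth and Lipschitz conditions of \citet{liu},
with $\Lambda^2=\max(C_0,L)$ in their notation. Condition (A2) spells out their
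assumption that $\hat\theta_n$ is an asymptotically normal M-estimator, with the
usual sandwich covariance \citep{vdv}, for a smooth and locally strongly convex
loss. We do not use their H\"older condition in time, or their integrability
condition on $\nabla_\theta s^{\theta^*}$ and the first two derivatives of the log
data density.

Condition (A3) is not displayed in their statement. Their proof, however, takes
the stronger property $n\,\E\,\Risk(\hat\theta_n)\to\frac12\tr(H^{-1}V)$ to be part
of being an asymptotically normal M-estimator. Some such condition is necessary:
Appendix~\ref{app:example} shows that \eqref{eq:target} can fail if only
convergence in law is assumed. Under that weaker reading, the rate still holds in
probability by \eqref{eq:prob}.

\section{Related Works}

The rate is due to \citet{liu}. We keep their split into discretization error and
excess risk, and their reduction of the latter to $\tr(H^{-1}V)$ and a harmonic
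sum of conditional variances. \citet{gs24,gs26} prove discretization bounds for
Brownian bridges with general couplings, assuming eighth moments of the endpoints
and of the score. They take the drift error as given, and use the Markovian
projection \citep{gyongy} and Girsanov's theorem.

Applying the chain rule to discrete transitions is a standard alternative; see
\citet{reeves} and \citet{wainwright}. The argument of \citet{reeves} is the
closest in spirit to ours. It telescopes mean squared errors along a comparison
process that is Markov, and one of its proofs of the Markov property uses the
Gaussian decorrelation that appears in our Lemma~\ref{lem:memory}. Monotonicity of
the drift energy is also used by \citet{conforti} and \citet{koike}, again for
Markov processes. The term $2M\Gamma_t$ in $\Phi$ is what lets us telescope
without the Markov property.

For Brownian interpolants, \citet[Appendix~D.1]{han} already bounds the KL error of
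single transitions by fourth moments. That estimate charges the sum of the squared
ratios of step size to remaining time. This sum does not tend to zero on a uniform
grid that runs up to $T$, which is the case needed for \eqref{eq:target}.

Our auxiliary facts are classical. Lemma~\ref{lem:tweedie} is a form of Tweedie's
formulas \citep{efron}. Bounds like Lemma~\ref{lem:channel} are known from the
derivative of the minimum mean squared error \citep{guo,dytso}; we include a direct
proof. Sandwich covariances of score matching estimators are studied by
\citet{koehler}.

\section{Conclusion and Limitations}

The error bound for learning from Brownian bridges follows from a one-step entropy
inequality and a comparison of two matrices. Our argument uses the Gaussian form of
the bridge and of its initialization, which is the setting of \eqref{eq:target}. We
do not reprove the intermediate discretization result that \citet{liu} state for
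general bridges. As in their work, asymptotic normality is assumed for each fixed
grid, so the sample size from which \eqref{eq:mean} holds may depend on $K$,
although $C$ does not. To let $K$ grow with $n$ at a prescribed rate, either proof
needs a uniform version of that assumption.

\appendix
\section{Appendix}

We use three textbook facts. First, by the chain rule and data processing, any laws
$\nu,\mu$ and Markov kernels $Q,P$ satisfy
\begin{equation}\label{eq:chain}
\KL(\nu Q\,\|\,\mu P)\le\KL(\nu\,\|\,\mu)
+\int\KL\big(Q(z,\cdot)\,\|\,P(z,\cdot)\big)\,\nu(\dd z).
\end{equation}
Second, $\KL$ is jointly lower semicontinuous under weak convergence (see
\citealp{dupuis}, for both). Third, the Gaussian log-Sobolev inequality
\citep{gross} states that if $f$ is a smooth positive density and $\varphi$ is a
Gaussian density with covariance $hI$, then
\begin{equation}\label{eq:lsi}
\KL(f\,\|\,\varphi)\le\frac h2\int f\,|\nabla\log f-\nabla\log\varphi|^2 .
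\end{equation}

\subsection{Derivation of the One-Step Bound (Proposition~\ref{pro:step})}

\begin{proof}[Proof of Proposition~\ref{pro:step}]
Let $\bar Y=\E[Y_u\mid Z_t,Z_u]$. Given $Z_t=z$ and $X=x$, the density of $Z_u$ at
$z'$ is the Brownian bridge transition density, which is proportional to
\begin{equation}\label{eq:kernel}
\exp\Big(-\frac{|z'-z|^2}{2h}-\frac{|x-z'|^2}{2(T-u)}\Big).
\end{equation}
Its mean is $z+h(x-z)/(T-t)$. Hence $\E[Y_u\mid Z_t,X]=Y_t$, and the tower property
gives
\begin{equation}\label{eq:tower}
\E[\bar Y\mid Z_t]=S_t,\qquad \E[\bar Y\mid Z_u]=S_u .
\end{equation}

The density $f_z$ of $Z_u$ given $Z_t=z$ is a mixture over $x$ of the Gaussians
\eqref{eq:kernel}. They share one covariance, so we may differentiate under the
integral sign:
\[
\nabla\log f_z(z')=-\frac{z'-z}{h}+\E[Y_u\mid Z_t=z,\,Z_u=z'] .
\]
The Euler kernel $\normal(z+hs(z),hI)$ has logarithmic gradient $-(z'-z)/h+s(z)$.
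The terms $-(z'-z)/h$ cancel in \eqref{eq:lsi}, so \eqref{eq:chain} yields
\[
\KL(q_u\,\|\,\mu')\le\KL(q_t\,\|\,\mu)+\frac h2\,\E|\bar Y-s(Z_t)|^2 .
\]
By \eqref{eq:tower} and orthogonality of conditional expectations,
\begin{align*}
\E|\bar Y-s(Z_t)|^2&=\E|s(Z_t)-S_t|^2+\E|\bar Y-S_t|^2,\\
\E|\bar Y-S_t|^2&=\E|\bar Y|^2-\E|S_t|^2
=\E|S_u|^2-\E|S_t|^2+\E|\bar Y-S_u|^2 .
\end{align*}
Lemma~\ref{lem:memory} below now gives $0\le\E|\bar Y-S_t|^2\le\Phi(u)-\Phi(t)$,
which proves both claims.
\end{proof}

\begin{lem}\label{lem:memory}
In the setting above, $\E|\bar Y-S_u|^2\le2M(\Gamma_u-\Gamma_t)$.
\end{lem}

\begin{proof}
The definition of $b_t$ gives $(T-t)b_u-(T-u)b_t=h$ and $ub_t-tb_u=v_0h/T$. By
\eqref{eq:cov}, the Gaussian vector $b_tN_u-b_uN_t$ is uncorrelated with $N_u$ and
has covariance $hb_tb_uI$. Therefore
\[
\frac{b_tZ_u-b_uZ_t}{\sqrt{hb_tb_u}}=\sqrt\gamma\,X+G,\qquad
\gamma=\frac{v_0^2\,h}{T^4\,b_tb_u}=\Gamma_u-\Gamma_t,
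\]
where $G\sim\normal(0,I)$ is independent of $(X,Z_u)$. Put $U=X-Z_u=(T-u)Y_u$. The
pairs $(Z_u,Z_t)$ and $(Z_u,\sqrt\gamma\,U+G)$ determine each other. Applying
Lemma~\ref{lem:channel} conditionally on $Z_u$, we get
\[
(T-u)^2\,\E|\bar Y-S_u|^2\le2\gamma\,\E|U|^4\le2\gamma M(T-u)^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:channel}
Let $O=\sqrt\gamma\,U+G$, where $\E|U|^4<\infty$ and $G\sim\normal(0,I)$ is
independent of $U$. Then $\E\big|\E[U\mid O]-\E U\big|^2\le2\gamma\,\E|U|^4$.
\end{lem}

\begin{proof}
Let $g_x$ be the density of $\normal(\sqrt\gamma\,x,I)$, let $g=\E g_U$, and let $U'$
be an independent copy of $U$. The left side equals
$\tr\cov(U)-\E\tr\cov(U\mid O)$. Write each trace as half the mean squared distance
between two independent draws. By Bayes' rule, the difference is
\[
\frac12\,\E\Big[|U-U'|^2\Big(1-\int\frac{g_U\,g_{U'}}{g}\Big)\Big].
\]
Since $\int g=1$, the Cauchy--Schwarz inequality gives
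\[
\int\frac{g_xg_y}{g}\ge\Big(\int\sqrt{g_xg_y}\Big)^2
=e^{-\gamma|x-y|^2/4}\ge1-\frac\gamma4|x-y|^2 .
\]
So the difference is at most $\frac\gamma8\E|U-U'|^4\le2\gamma\,\E|U|^4$.
\end{proof}

\subsection{The Discretization Error (Proposition~\ref{pro:disc})}

\begin{proof}[Proof of Proposition~\ref{pro:disc}]
Fix $t\in(0,T)$ with $t\Lambda\le1/2$. By Lemma~\ref{lem:tweedie} below, the radial
derivative of $\log q_t$ at $z$ is at most $(1-|z|)/(2Tb_t)$, so $q_t$ has Gaussian
tails. Hence $X=T(Z_t-N_t)/t$ has a fourth moment, and $M<\infty$. Linear growth
also gives $\sup_{t<T}\E|S_t|^2<\infty$. Thus $C_1<\infty$.

Take $u\in(t_{K-1},T)$, and let $\mu_u$ be the output law of the sampler when its
last step is shortened to length $u-t_{K-1}$. Apply Proposition~\ref{pro:step} along
$t_0<\dots<t_{K-1}<u$. Each step has length at most $\epsilon$, and the increments of
$\Phi\ge0$ are nonnegative and telescope. Therefore
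\[
\KL(q_u\,\|\,\mu_u)\le\KL(q_0\,\|\,p_0^\theta)
+\frac\epsilon2\sum_{k=0}^{K-1}\E|s^\theta(Z_{t_k},t_k)-S_{t_k}|^2
+\frac\epsilon2\Phi(u).
\]
By \eqref{eq:risk}, this is at most $\max(1,T)\Risk(\theta)+C_1\epsilon$. As
$u\uparrow T$, we have $q_u\to\Pi^*$ and $\mu_u\to\PP_T^{\theta,\epsilon}$ weakly, and
lower semicontinuity finishes the proof.
\end{proof}

\begin{lem}\label{lem:tweedie}
For $0<t<T$,
\[
\nabla\log q_t(z)=\frac{t\,s^*(z,t)-z}{Tb_t},\qquad
\cov(Y_t\mid Z_t=z)=\Big(\frac1{T-t}+\frac{v_0}{Tt}\Big)
\big(I+(T-t)\nabla_zs^*(z,t)\big).
\]
\end{lem}

\begin{proof}
Given $X$, we have $Z_t\sim\normal(tX/T,vI)$ with $v=(T-t)b_t$. Let
$m(z)=\E[X\mid Z_t=z]$. Differentiating the Gaussian kernel in $q_t$ and in Bayes'
formula for $m$ gives
\[
\nabla\log q_t(z)=\frac{t\,m(z)/T-z}{v},\qquad
\nabla m(z)=\frac{t}{Tv}\cov(X\mid Z_t=z).
\]
Now substitute $m(z)=z+(T-t)s^*(z,t)$ and
$\cov(X\mid Z_t)=(T-t)^2\cov(Y_t\mid Z_t)$.
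\end{proof}

\subsection{The Statistical Error (Proposition~\ref{pro:main})}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
By \eqref{eq:risk}, $\theta^*$ minimizes $\Loss$, so $\nabla\Loss(\theta^*)=0$.
Taylor's formula and (A2) show that $n\Risk(\hat\theta_n)$ converges in law to
$\zeta=\frac12W^\top HW$, where $W\sim\normal(0,H^{-1}VH^{-1})$. By
Lemma~\ref{lem:sandwich} below,
\[
\E\zeta=\tfrac12\tr(H^{-1}V)\le\tfrac12C_2\,d_\theta(1+\log K).
\]
For $c>0$ we have
$\limsup_n\Pr(n\Risk(\hat\theta_n)\ge c)\le\Pr(\zeta\ge c)\le\E\zeta/c$. Together with
Proposition~\ref{pro:disc}, this gives \eqref{eq:prob}.

Under (A3), the variables $(n\Risk(\hat\theta_n))^{1/2}$ are bounded in $L^2$ for
large $n$, hence uniformly integrable. Their means converge to
$\E\sqrt\zeta\le\sqrt{\E\zeta}$, and so are eventually at most
$\sqrt{C_2d_\theta(1+\log K)}$. Taking square roots and expectations in
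Proposition~\ref{pro:disc} gives \eqref{eq:mean}.
\end{proof}

\begin{lem}\label{lem:sandwich}
Under (A1) and (A2), $V\preceq C_2(1+\log K)H$, where $C_2$ depends only on
$\Pi^*,T,v_0,\Lambda$.
\end{lem}

\begin{proof}
By the independence of $X$ and $Z_0$ for $k=0$, and by Lemma~\ref{lem:tweedie} for
$1\le k<K$, we have $\cov(Y_{t_k}\mid Z_{t_k})\preceq w_kI$ with
\[
w_0=\frac{\|\cov X\|_{\mathrm{op}}}{T^2},\qquad
w_k=(1+T\Lambda)\Big(\frac1{T-t_k}+\frac{v_0}{Tt_k}\Big).
\]
Summing the two harmonic series gives
$\kappa:=1+\frac1K\sum_{k=0}^{K-1}w_k\le C_2(1+\log K)$.

Fix $a\in\RR^{d_\theta}$. Let $A$ and $D_k$ be the derivatives of
$\log p_0^\theta(Z_0)$ and $s^\theta(Z_{t_k},t_k)$ at $\theta^*$ in the direction $a$.
With $\rho=p_0^\theta(Z_0)/q_0(Z_0)$, we have
$\KL(q_0\,\|\,p_0^\theta)=\E[\rho-1-\log\rho]$. Thus every term of \eqref{eq:risk} is
the mean of a nonnegative variable, and Fatou's lemma gives
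\[
a^\top Ha=\lim_{r\to0}\frac{2\Risk(\theta^*+ra)}{r^2}
\ge\E A^2+\frac1K\sum_k\E|D_k|^2 .
\]
On the other hand,
$a^\top\nabla_\theta\ell(\theta^*;Z)=-A+\frac1K\sum_kD_k^\top(S_{t_k}-Y_{t_k})$, and
$D_k$ is a function of $Z_{t_k}$. The triangle inequality in $L^2$ and then the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mink}
\sqrt{a^\top Va}\le\sqrt{\E A^2}+\frac1K\sum_k\sqrt{w_k\,\E|D_k|^2}
\le\sqrt{\kappa\;a^\top Ha}.
\end{equation}
Since $a$ was arbitrary, $V\preceq\kappa H$.
\end{proof}

\begin{rem}
Suppose in addition that $\sup_t\E\|\nabla_\theta s^{\theta^*}(Z_t,t)\|^2<\infty$ and
that $H\succeq\lambda I$ for some $\lambda>0$ independent of $K$. Since
$\frac1K\sum_k\sqrt{w_k}$ is bounded in $K$, the first inequality in \eqref{eq:mink}
gives $\tr(H^{-1}V)=O(1)$. The logarithm in \eqref{eq:target} can then be removed.
\end{rem}

\subsection{Why a Moment Condition Is Needed}\label{app:example}

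This example is not part of the proof. It shows that (A3) cannot simply be deleted.

Take $d=T=1$, $v_0=\frac12$ and $\Pi^*=\normal(0,\frac12)$, so that $s^*(z,t)=-z$. Set
$s^\theta=s^*$ for all $\theta$. Then $\hat\theta_n$ is the maximum likelihood estimator
based on the $n$ initial points. For $K\ge2$, the sampler returns
$\alpha\hat Z_0+\sigma\xi$ with $\alpha\ge\frac14$, $\sigma\le1$ and an independent
$\xi\sim\normal(0,1)$.

For $\theta\in[-1,1]$, let $p_0^\theta=\normal(\theta,\frac12)$; these densities are
less than $1$. Let $\theta=2,3,\dots$ enumerate the following further densities. For
each integer $m\ge1$, cut $[m,m+1)$ into cells of equal length $\delta_m$. For each
union of at most $m$ cells, take the density that equals $1$ on this union and spreads
its remaining mass uniformly over $[R_m,R_m+2]$, where $R_m\ge m+1$. Only finitely many
added densities have positive likelihood on a given sample, so a maximizer exists.

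If some initial point is less than $1$, every added density has likelihood zero, and
$\hat\theta_n$ is the sample mean clipped to $[-1,1]$. This happens with probability
tending to one. So (A1) and (A2) hold with $\theta^*=0$, as do the time regularity and
integrability conditions of \citet{liu}.

Started from a density of level $m$, the sampler gives $(-\infty,0]$ mass at most
$\beta_m=m\delta_m+\Pr(\xi\ge R_m/4)$. As $\Pi^*$ gives this set mass $\frac12$, the KL
error is at least $\frac12\log(1/\beta_m)-\log2$. Let $E_m$ be the event that the first
$m$ initial points all lie in $[m,m+1)$. Choose $\delta_m$ so small and $R_m$ so large
that this lower bound exceeds $(m/\Pr(E_m))^2$. On $E_n$, every maximizer of the
likelihood of $n$ points has level $n$. Hence
$\E\big[\KL(\Pi^*\,\|\,\PP_T^{\hat\theta_n,\epsilon})^{1/2}\big]\ge n$ for all $n\ge1$
and $K\ge2$.

\end{document}
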